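\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bS}{\bm{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\fedsync}{\texttt{PriFedSync}}

\title{A Short Proof of the Federated $f$-Differential Privacy Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng, Chen, Long and Su bounded the record-level privacy loss of federated learning with noisy SGD and computed the Gaussian limit of their bound. We give a short proof of this theorem that imports no composition, subsampling or privacy central limit theorem. A single inequality describes the subsampled Gaussian trade-off function. It reduces amplification by subsampling to a one-line estimate, and the Gaussian limit to dominated convergence. The proof covers the entire communication transcript, so the factor $\sqrt{m-1}$ charged for collusion in a system of $m$ clients is unnecessary. The original proof passes through a preliminary theorem on general local training. We show that this preliminary theorem is false for the algorithm as written, prove it in the model that its proof presupposes, and give a corrected bound for the algorithm itself.
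\end{abstract}

\section{Introduction}

In federated learning, several clients train models together by exchanging parameters through a server. The records stay with their owners, but the parameters carry information about them. Zheng, Chen, Long and Su \cite{ZCLS21} measure this information by the errors of the best test that one client, or a coalition of clients, can run on a single record of another client.

Their main result is the final privacy bound for their framework \fedsync{} \cite[Theorem~2]{ZCLS21}, which supplies the privacy parameters in all of their experiments. Suppose there are $R$ rounds, and that a client runs $K$ steps of noisy SGD in each round it joins, with batch fraction $q$ and noise scale $\sigma$. The theorem says that the client's records are protected by the trade-off function $C_q(G_{1/\sigma})^{\otimes KR}$, and that this function has an explicit Gaussian limit when $q\sqrt{KR}$ converges.

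The proof in \cite{ZCLS21} has two layers. The federated layer analyzes one round without client sampling, proves an inequality for mixtures, analyzes one round with client sampling, and then composes over rounds and over adversaries. This yields a preliminary theorem for general local training \cite[Theorem~1]{ZCLS21}. The second layer is quoted from Dong, Roth and Su \cite{DRS22}. It consists of their composition theorem, their subsampling theorem, which is derived through $(\epsilon,\delta)$-privacy and convex duality, and their limit theorem, which rests on a Berry--Esseen bound and on moment estimates for the privacy loss. This suggests a question:
\begin{center}
\emph{How much of this machinery does the privacy bound need?}
\end{center}
We replace both layers by four short lemmas. Our contributions are the following.

\begin{enumerate}
\item We prove the main theorem in full (Theorem~\ref{thm:main}). The starting point is that a test with errors $\alpha,\beta$ respects $C_q(G_{1/\sigma})$ exactly when
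\[
1-\alpha-\beta\le q\,D(\min\{\alpha,\beta\}),
\]
where the concave function $D$ does not depend on $q$. Subsampling can be checked directly against this inequality. Its symmetry gives an exact factorization in the characteristic function of the privacy loss, from which the limit follows. The tools are the Neyman--Pearson lemma, Fubini's theorem, dominated convergence and L\'evy's continuity theorem.

\item We replace the federated layer by one conditioning step, which treats all observers at once. The guarantee against a coalition improves from $G_{\sqrt{m-1}\,\mu_{\max}}$ to $G_{\mu_{\max}}$.

\item We examine the preliminary theorem, which our proof does not use. It cannot be proved as stated, since it fails with two clients and two rounds (Proposition~\ref{prop:counter}). We give a short proof of both of its bounds in the model used in its original proof, and a corrected bound for the actual algorithm (Theorem~\ref{thm:general}).
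\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:algo} describes the algorithm. Section~\ref{sec:privacy} states the results, with the two theorems numbered as their counterparts in \cite{ZCLS21}. Section~\ref{sec:counter} gives the counterexample. The whole proof of the main theorem is in Appendices~\ref{app:comp} and~\ref{app:main}.

\subsection{Related Work}\label{sec:related}

Trade-off functions and the operator $C_q$ are due to \cite{DRS22}. So are the statements of Lemmas~\ref{lem:comp}, \ref{lem:step} and~\ref{lem:limit}, and the description of the graph of $C_q(f)$ as two arcs joined by a chord. Our proof of Lemma~\ref{lem:comp} is not new. It is the argument for dominating pairs of Zhu, Dong and Wang \cite{ZDW22}, written with Bayes risks and included for completeness.

The coupling of batches in Lemma~\ref{lem:step} is standard \cite{BBG18}. The device of comparing with the smaller of two rejection probabilities comes from the usual proof of amplification for $(\epsilon,\delta)$-privacy; see \cite[Section~6]{HC22}. A short derivation for Poisson subsampling, in terms of hockey-stick divergences, appears in \cite[Lemma~A.1]{FMT26}. Lemma~\ref{lem:shape} lets us apply the device to the whole trade-off function at once, so there is no family of bounds to convert afterwards.

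Proving convergence of experiments through Hellinger transforms is a classical method of Le Cam \cite{LeC86}. Characteristic functions are used for privacy accounting in \cite{ZDW22}, and Le Cam's theory is applied to limits of trade-off functions in \cite{PMK25}. For random allocation, \cite{EvD26} obtains a Gaussian limit from a triangular-array central limit theorem and an expansion of the logarithm. Our contribution to this step is the use of identity~\eqref{eq:factor}, which makes moment estimates for the privacy loss unnecessary.

Bounding the leakage to clients by the leakage to a better-informed server is also a known idea \cite{GLX21}; see \cite{LLX24} for R\'enyi bounds against both kinds of adversary. Revealing the index of a mixture, as we do for Theorem~\ref{thm:general}, is the principle behind the joint concavity inequality of \cite{WSY23}. We know of no earlier counterexample to \cite[Theorem~1]{ZCLS21}.

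\section{Private Federated Learning}\label{sec:algo}

There are $m\ge2$ clients, and Client $j$ holds a dataset $S^{(j)}$ of $n_j$ records. \fedsync{} maintains a global model $w^{\mathrm{global}}$ and one helper model for each client, all initially equal to $w_0$. Each of its $R$ rounds has three steps.
\begin{enumerate}
\item A set $\Omega\subseteq[m]$ is drawn by including each client independently with probability $p\in(0,1]$. If $\Omega$ is empty, nothing changes.
\item Each Client $i\in\Omega$ runs a local training algorithm on $S^{(i)}$, starting from its helper model and using fresh randomness, and uploads the result $\tilde w^{(i)}$.
\item The server sets $w^{\mathrm{global}}\leftarrow(1-\eta)w^{\mathrm{global}}+\frac{\eta}{|\Omega|}\sum_{i\in\Omega}\tilde w^{(i)}$ and sends each $i\in\Omega$ the new helper model $F_i(w^{\mathrm{global}})$.
\end{enumerate}
The maps $F_i$ are arbitrary. They may use the uploaded models, but they have no other access to the data.

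In the main theorem, the local training of Client $j$ is $K$ steps of \emph{noisy SGD}. At the current iterate $w$, let $v_k$ be the loss gradient of record $k$, clipped to norm at most $C$. The client draws a uniformly random batch $I\subseteq[n_j]$ of size $B_j$, forms the \emph{noisy sum}
\begin{equation}\label{eq:sum}
Y=\sum_{k\in I}v_k+\N\big(0,4C^2\sigma_j^2\,\mathrm{I}\big),
\end{equation}
and moves to $w-\gamma Y/B_j$, where $\gamma$ is the learning rate of that step.

\section{Privacy Analysis}\label{sec:privacy}

Sections~\ref{sec:prelim} and~\ref{sec:notion} fix the definitions. Section~\ref{sec:analysis} treats general local training. Section~\ref{sec:local} contains the main theorem and does not depend on Section~\ref{sec:analysis}.

\subsection{Preliminaries}\label{sec:prelim}

A test $0\le\phi\le1$ of $P$ against $Q$ has errors $\alpha=\E_P\phi$ and $\beta=1-\E_Q\phi$. The \emph{trade-off function} $T(P,Q)(\alpha)$ is the least type II error among tests of type I error at most $\alpha$. A function $f:[0,1]\to[0,1]$ is of this form if and only if it is convex, continuous, nonincreasing and at most $\Id(\alpha)=1-\alpha$ \cite[Proposition~2.2]{DRS22}. Tensor products are defined by $T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$.

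Two datasets are \emph{neighbors} if one arises from the other by replacing one record. An algorithm is \emph{$f$-differentially private} if its output laws on any ordered pair of neighbors have trade-off function at least $f$. For local training, this is required for every starting model.

Let $\Phi$ be the standard normal distribution function and $G_\theta(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\theta)$. By the Neyman--Pearson lemma, two Gaussian laws with covariance $s^2\mathrm{I}$ and means at distance at most $\theta s$ have trade-off function at least $G_\theta$.

We use two immediate facts. \emph{Post-processing:} applying the same randomized map under both hypotheses cannot lower the trade-off function, since a test of the output is a test of the input. \emph{Averaging:} suppose $\xi$ has the same law under both hypotheses, and the trade-off function is at least $f$ given each value of $\xi$. Then it is at least $f$ unconditionally, even if $\xi$ is observed, since $\E\beta_\xi\ge\E f(\alpha_\xi)\ge f(\E\alpha_\xi)$.

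\begin{lemma}\label{lem:comp}
Let $Y_1,\dots,Y_N$ be generated in sequence under each of two hypotheses. Suppose that for every $k$ and every value of $(Y_1,\dots,Y_{k-1})$, the two conditional laws of $Y_k$ have trade-off function at least $f$. Then the two laws of $(Y_1,\dots,Y_N)$ have trade-off function at least $f^{\otimes N}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:comp}.
\end{proof}

\subsection{Federated \texorpdfstring{$f$}{f}-Differential Privacy}\label{sec:notion}

Let $\bS=(S^{(1)},\dots,S^{(m)})$, and let $\bS'$ be obtained by replacing $S^{(j)}$ with a neighbor. For an output $X$ of the algorithm, write $T_j(X)=T(X(\bS),X(\bS'))$. Lower bounds on $T_j$ are meant for all such pairs.

Let $M_i$ be the list of helper models sent to Client $i$, with a fixed placeholder for the rounds it misses, and let $M_{-j}=(M_i)_{i\ne j}$.

\begin{definition}[\cite{ZCLS21}]
The algorithm has \emph{weak} federated $f$-differential privacy if $T_j(M_i)\ge f$ for all $i\neq j$. It has \emph{strong} federated $f$-differential privacy if $T_j(M_{-j})\ge f$ for all $j$.
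\end{definition}

The \emph{transcript} $V$ consists of all the sets $\Omega$, uploads, global models and helper models of a run. Both $M_i$ and $M_{-j}$ are functions of $V$, so a lower bound on $T_j(V)$ serves for both notions.

\subsection{Analysis}\label{sec:analysis}

Suppose the local training of Client $j$ is $f_j$-differentially private, and put
\[
g_j=\max\{f_j,\Id-p^2\},\qquad \delta_j=\max_{\alpha}\,\big(1-\alpha-f_j(\alpha)\big).
\]
The preliminary theorem \cite[Theorem~1]{ZCLS21} asserts that
\begin{equation}\label{eq:claim}
T_j(M_i)\ge g_j^{\otimes R},\qquad T_j(M_{-j})\ge g_j^{\otimes(m-1)R}\qquad(i\ne j),
\end{equation}
where $g_j$ is replaced by the smallest of $g_1,\dots,g_m$ to obtain guarantees uniform in $j$.

Its proof identifies $M_i$ with an $R$-fold composition of the one-round mechanism. In such a composition, a round depends on the past only through the outputs already released. To make this assumption explicit, define the \emph{composed model} for an observer, either a client or a coalition, as follows: before each round, all stored models are set to a prescribed function of the messages that the observer has received. The actual algorithm is different, because its stored models also change in rounds that the observer misses.

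\begin{theorem}\label{thm:general}
Let the local training of Client $j$ be $f_j$-differentially private.
\begin{enumerate}
\item[(a)] Each bound in \eqref{eq:claim} holds in the composed model for the corresponding observer.
\item[(b)] For \fedsync{} itself, $T_j(V)\ge\max\{f_j,\Id-p\delta_j\}^{\otimes R}$. In particular, \eqref{eq:claim} holds whenever $\delta_j\le p$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

By Lemma~\ref{lem:comp}, tensor powers are monotone, so $g_j$ may again be replaced by any trade-off function below all of $g_1,\dots,g_m$. Section~\ref{sec:counter} shows that the threshold $\delta_j\le p$ cannot be raised.

\subsection{Local Private Training}\label{sec:local}

Fix $\theta>0$ and $q\in(0,1]$, and write $G=G_\theta$. The function $G^{(q)}=qG+(1-q)\Id$ is a decreasing bijection of $[0,1]$. By definition, $C_q(G)$ is the greatest closed convex function below both $G^{(q)}$ and its inverse.

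We work with the \emph{advantage} $1-\alpha-\beta$ of a test. Define
\[
d(t)=1-t-G(t),\qquad D(t)=\max_{0\le s\le t}d(s).
\]
Thus $D(t)$ is the best advantage in the Gaussian problem at level $t$. With $z=\Phi^{-1}(1-t)$ we have $d'(t)=e^{\theta z-\theta^2/2}-1$. This derivative decreases in $t$ and vanishes at $t_*=\Phi(-\theta/2)$, the fixed point of $G$. Hence $D(t)=d(\min\{t,t_*\})$ is concave and nondecreasing, with derivative
\begin{equation}\label{eq:W}
W(t)=\big(e^{\theta z-\theta^2/2}-1\big)_+ .
\end{equation}
The strictly decreasing function $\ell(t)=1-t-qD(t)$ has $\ell(0)=1$ and $\ell(t_*)\ge G(t_*)=t_*$. It therefore has a fixed point $t_q\ge t_*$.

\begin{lemma}\label{lem:shape}
The graph of $C_q(G)$ is the graph of $\ell$ over $[0,t_q]$ together with its mirror image in the diagonal. For $\alpha,\beta\in[0,1]$,
\begin{equation}\label{eq:shape}
\beta\ge C_q(G)(\alpha)\quad\Longleftrightarrow\quad 1-\alpha-\beta\le q\,D(\min\{\alpha,\beta\}).
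\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:shape}.
\end{proof}

So $C_q$ multiplies the permitted advantage by $q$. Subsampling does the same to the advantage of a test, because the changed record is used with probability $q$.

\begin{lemma}\label{lem:step}
For every $w$, the noisy sum \eqref{eq:sum} is $C_q(G_\theta)$-differentially private, where $q=B_j/n_j$ and $\theta=1/\sigma_j$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

\begin{lemma}\label{lem:limit}
If $N\to\infty$ and $q\sqrt N\to c\in[0,\infty)$, then $C_q(G_\theta)^{\otimes N}\to G_\mu$ uniformly on $[0,1]$, where
\[
\mu^2=2c^2\int_0^1W^2=2c^2\Big(e^{\theta^2}\Phi(3\theta/2)+3\Phi(-\theta/2)-2\Big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Run \fedsync{} with noisy SGD as local training. For all $i,j\in[m]$, each of $T_j(V)$, $T_j(M_i)$ and $T_j(M_{-j})$ is at least
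\[
C_{B_j/n_j}(G_{1/\sigma_j})^{\otimes KR}.
\]
If $KR\to\infty$ and $\frac{B_j}{n_j}\sqrt{KR}\to c_j<\infty$ with $\sigma_j$ fixed, this function converges uniformly to $G_{\mu_j}$, where
\[
\mu_j=\sqrt2\,c_j\sqrt{e^{\sigma_j^{-2}}\Phi(1.5\sigma_j^{-1})+3\Phi(-0.5\sigma_j^{-1})-2}.
\]
When this holds for every $j$, the algorithm has, in the limit, both weak and strong federated $G_{\mu_{\max}}$-differential privacy, where $\mu_{\max}=\max_j\mu_j$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Here, as in \cite{ZCLS21}, $\mu_j$ is defined through a limit. The last assertion means that the trade-off functions are at least $G_{\mu_{\max}}-o(1)$, uniformly in $\alpha$ and in the datasets. Since $G_{\mu_{\max}}\ge G_{\sqrt{m-1}\,\mu_{\max}}$, Theorem~\ref{thm:main} contains every assertion of \cite[Theorem~2]{ZCLS21}.

\section{A Counterexample}\label{sec:counter}

The term $p^2$ in \eqref{eq:claim} is the probability that Clients $i$ and $j$ attend the same round. But the server keeps a trace of what Client $j$ uploads, and Client $i$ can collect it in a later round.

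Take $m=2$, real-valued models, $w_0=0$, $\eta\in(0,1)$ and $F_i(w)=w$. Client 2 uploads its helper model unchanged. Client 1 holds one bit $x$. It adds $x$ to its helper model with probability $\delta$, and uploads the result. Its two output laws are at total variation distance $\delta$, so we may take $f_1=(\Id-\delta)_+$ and $f_2=\Id$. Then $\delta_1=\delta$ and $g_1\le g_2$. With two clients, the two bounds in \eqref{eq:claim} coincide.

\begin{proposition}\label{prop:counter}
Let $0<p<\delta\le1$. In this example, the bound $T_1(M_2)\ge g_1^{\otimes R}$ fails for all sufficiently large $R$. If $\delta=1$, it fails for every $R\ge2$. The bound can also fail when the local training is noisy SGD.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

For instance, let $p=1/2$, $\delta=1$ and $R=2$. Client 2 has a test with errors $\alpha=0$ and $\beta=1/2$, whereas \eqref{eq:claim} requires $\beta\ge9/16$. The main theorem is unaffected, since it claims no gain from client sampling.

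\appendix

\section{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

For $a,b\ge0$, let $\hat f(a,b)=\min_\alpha\{a\alpha+bf(\alpha)\}$. Choose densities $u',v'$, with respect to some dominating measure, whose trade-off function is $f$. Minimizing $\int\big(au'\phi+bv'(1-\phi)\big)$ pointwise over $\phi$ gives $\hat f(a,b)=\int\min\{au',bv'\}$.

We induct on $N$, the case $N=1$ being trivial. Let $u,v$ be the two densities of $X=(Y_1,\dots,Y_{N-1})$. Their trade-off function is at least $g=f^{\otimes(N-1)}$. For any test of $(X,Y_N)$, conditioning on $X$ and then exchanging the order of integration gives
\begin{align*}
a\alpha+b\beta&\ge\int\hat f\big(au(x),bv(x)\big)\,dx
=\iint\min\{au(x)u'(y),\,bv(x)v'(y)\}\,dx\,dy\\
&\ge\int\hat g\big(au'(y),bv'(y)\big)\,dy=\widehat{g\otimes f}(a,b).
\end{align*}
So $(\alpha,\beta)$ lies above every supporting line of the continuous, convex, nonincreasing function $g\otimes f$. Hence $\beta\ge(g\otimes f)(\alpha)$. \qed

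\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Write $f=f_j$. Consider the experiment that, with probability $\rho$, shows a draw from a pair of laws with trade-off function $f$, and otherwise shows a blank. Its trade-off function $f^{[\rho]}$ is the lower boundary of the set of points
\begin{equation}\label{eq:erase}
(\alpha,\beta)=\rho\,\big(\alpha_1,f(\alpha_1)\big)+(1-\rho)\,(\alpha_0,1-\alpha_0),\qquad \alpha_0,\alpha_1\in[0,1].
\end{equation}
These points satisfy $\beta\ge f(\alpha)$ by convexity, and also $1-\alpha-\beta\le\rho\delta_j$. Thus $f^{[\rho]}\ge\max\{f,\Id-\rho\delta_j\}$, and in particular $f^{[p^2]}\ge g_j$.

Fix the stored models at the start of a round. Given $\Omega$, the output of the round is a post-processing of at most one upload of Client $j$, so its trade-off function is at least $f$. Suppose that the observed part has the same law under both hypotheses unless $\Omega$ lies in an event $E$ of probability $\rho$. Splitting on $E$ shows that the errors of every test lie on or above a point \eqref{eq:erase}. So the observed part has trade-off function at least $f^{[\rho]}$.

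In each of the following three cases, the earlier observations determine the stored models, so Lemma~\ref{lem:comp} applies over the $R$ rounds.

For the transcript, take $E=\{j\in\Omega\}$ and $\rho=p$. This gives the bound in (b). If $\delta_j\le p$, that bound is at least $g_j^{\otimes R}\ge g_j^{\otimes(m-1)R}$.

For Client $i$ in the composed model, take $E=\{i,j\in\Omega\}$ and $\rho=p^2$. This gives the first bound in \eqref{eq:claim}.

For the coalition in the composed model, take $E=\{j\in\Omega,\ |\Omega|\ge2\}$. By concavity of $x\mapsto1-(1-x)^{m-1}$,
\[
\rho=p\big(1-(1-p)^{m-1}\big)\le 1-(1-p^2)^{m-1}=:\rho'.
\]
Run $m-1$ independent copies of the experiment with parameter $p^2$, keep the first draw shown, if any, and erase it with probability $1-\rho/\rho'$. This simulates the experiment with parameter $\rho$. Hence $f^{[\rho]}\ge(f^{[p^2]})^{\otimes(m-1)}\ge g_j^{\otimes(m-1)}$, which gives the second bound. \qed

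\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\xi$ be all the random seeds of the run, except those for the batches and the noise of Client $j$. Its law is the same under $\bS$ and $\bS'$. Fix $\xi$. Client $j$ then computes a fixed number of noisy sums, at most $KR$, and we pad this list with zeros to length $KR$. The point $w$ at which each sum is computed is a function of the earlier sums, and $V$ is a function of all the sums. These functions are the same under $\bS$ and $\bS'$, because $S^{(j)}$ enters the algorithm only through \eqref{eq:sum}.

By Lemmas~\ref{lem:step} and~\ref{lem:comp}, the trade-off function of $V$ given $\xi$ is at least $C_{B_j/n_j}(G_{1/\sigma_j})^{\otimes KR}$. Averaging removes the conditioning, and post-processing passes the bound to $M_i$ and $M_{-j}$. Lemma~\ref{lem:limit} gives the limit, and $G_{\mu_j}\ge G_{\mu_{\max}}$ gives the last assertion. \qed

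\subsection{Proof of Lemma~\ref{lem:shape}}\label{app:shape}

Let $h$ be the function whose graph is described in the lemma, and let $A\subseteq[0,1]^2$ be the set defined by the right side of \eqref{eq:shape}. Then $A=\{\beta\ge h(\alpha)\}$, since both sets are symmetric and both reduce to $\beta\ge\ell(\alpha)$ when $\alpha\le\beta$. As $D$ is concave and nondecreasing, $A$ is convex, and so is $h$. It remains to show that $h=C_q(G)$.

Let $\beta=G^{(q)}(\alpha)$, so that $\beta\ge G(\alpha)$. Since $G(G(\alpha))=\alpha$,
\[
1-\alpha-\beta=q\,d(\alpha)=q\,d(G(\alpha))\le q\min\{D(\alpha),D(\beta)\}.
\]
Thus $h$ lies below $G^{(q)}$, and by symmetry below its inverse. On the other hand, $\ell$ equals $G^{(q)}$ on $[0,t_*]$ and has slope $-1$ afterwards. So the graph of $h$ consists of an arc of $G^{(q)}$, an arc of its inverse, and the chord joining them. Every convex function below both $G^{(q)}$ and its inverse is therefore below $h$. \qed

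\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

Let the neighbors $S,S'$ differ in record $1$, and fix a test $\phi$. Let $x$ and $y$ be its rejection probabilities under $S$ and $S'$ given $1\in I$. Let $x_0$ be its common rejection probability given $1\notin I$, or put $x_0=x$ if $q=1$. Then
\[
\alpha=qx+(1-q)x_0,\qquad 1-\beta=qy+(1-q)x_0 .
\]
Changing one summand moves the mean of \eqref{eq:sum} by at most $2C$, so averaging over the batch gives $1-y\ge G(x)$. It also gives $1-y\ge G(x_0)$, because swapping record $1$ for a uniformly chosen record outside the batch turns a uniform batch containing $1$ into a uniform batch avoiding $1$. With $t=\min\{x,x_0\}\le\alpha$, we obtain
\[
1-\alpha-\beta=q(y-x)\le q\big(1-G(t)-t\big)\le qD(\alpha).
\]
Exchanging $S$ with $S'$ and $\phi$ with $1-\phi$ exchanges $\alpha$ with $\beta$. Hence also $1-\alpha-\beta\le qD(\beta)$, and \eqref{eq:shape} applies. \qed

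\subsection{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

For a standard normal $Z$ we have $\E[e^{k\theta Z};Z>\theta/2]=e^{k^2\theta^2/2}\Phi(k\theta-\theta/2)$. Expanding the square of \eqref{eq:W} gives
\[
\int_0^1W^2=e^{\theta^2}\Phi(3\theta/2)-2\Phi(\theta/2)+\Phi(-\theta/2),
\]
which is finite and agrees with the stated value.

Let $h=C_q(G)$, let $P$ be uniform on $[0,1]$, and let $Q$ have density $\Lambda=-h'$. Since $\Lambda$ is nonincreasing, it is optimal to reject on $[0,\alpha]$, so $T(P,Q)=h$. By Lemma~\ref{lem:shape}, for $0<t<t_q$ we have $\Lambda(t)=1+qW(t)$ and $\Lambda(h(t))=1/\Lambda(t)$. For complex $s$ with $0\le\operatorname{Re}s\le1$, the substitution $\alpha=h(t)$ on $[t_q,1]$ therefore gives
\[
\int_0^1\Lambda^s=\int_0^{t_q}\big(\Lambda^s+\Lambda^{1-s}\big).
\]
Subtract the case $s=0$ and factor the integrand. As $W$ vanishes beyond $t_q$, the result is
\begin{equation}\label{eq:factor}
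\int_0^1\Lambda^s=1-\int_0^1\big((1+qW)^s-1\big)\big((1+qW)^{1-s}-1\big).
\end{equation}

For $u\ge0$, bounding the derivative in $u$ shows that $|(1+u)^s-1|\le|s|u$, and likewise for $1-s$. So the last integrand, divided by $q^2$, is dominated by $|s(1-s)|W^2$, and it tends to $s(1-s)W^2$ as $q\to0$. Let $L$ be the log-likelihood ratio of $Q^N$ to $P^N$. By dominated convergence and $Nq^2\to c^2$,
\[
\E_{P^N}e^{sL}=\Big(1-q^2s(1-s)\int_0^1W^2+o(q^2)\Big)^N\longrightarrow e^{-s(1-s)\mu^2/2}.
\]
The values $s=\mathrm{i}\omega$ and $s=1+\mathrm{i}\omega$, for real $\omega$, give the characteristic functions of $L$ under $P^N$ and $Q^N$. By L\'evy's continuity theorem, $L$ converges in law to $\N(-\mu^2/2,\mu^2)$ under $P^N$ and to $\N(\mu^2/2,\mu^2)$ under $Q^N$.

Suppose $\mu>0$. For real $z$, the errors of the test $\{L>\mu z-\mu^2/2\}$ lie on the graph of $h^{\otimes N}$, by the Neyman--Pearson lemma. They converge to $(1-\Phi(z),\Phi(z-\mu))$, and these points trace the graph of $G_\mu$ over $(0,1)$. Each $h^{\otimes N}$ is nonincreasing with values in $[0,1]$, and $G_\mu$ decreases continuously from $1$ to $0$. Hence $h^{\otimes N}\to G_\mu$ uniformly. If $\mu=0$, every test has $\alpha+\beta\ge\E_{P^N}\min\{1,e^L\}\to1$, so $h^{\otimes N}\to\Id=G_0$ uniformly. \qed

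\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Whatever $f_1$ is, we have $g_1\ge(\Id-p^2)_+$. The right side is the trade-off function of the experiment that names the true hypothesis with probability $p^2$ and otherwise shows a blank. In $R$ independent copies, all outputs are blank with probability $(1-p^2)^R$. So the bound $T_1(M_2)\ge g_1^{\otimes R}$ would force every test to satisfy
\begin{equation}\label{eq:needed}
\alpha+\beta\ge(1-p^2)^R .
\end{equation}

Test $x=0$ against $x=1$ by rejecting if Client 2 ever receives a positive model. If $x=0$, all models stay at zero, so $\alpha=0$. If $x=1$, let $\tau$ be the first round in which Client 1 is sampled and adds its bit. All models are nonnegative and $0<\eta<1$, so the global model is zero before round $\tau$ and positive from then on. The test accepts exactly when $\tau>R$ or Client 2 misses all of the rounds $\tau,\dots,R$. (It could equally be run on the final helper model of Client 2 alone.) Therefore
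\[
\beta=(1-p\delta)^R+\sum_{r=1}^R(1-p\delta)^{r-1}\,p\delta\,(1-p)^{R-r+1}\le(1+Rp\delta)(1-p\delta)^R .
\]
Since $\delta>p$, this contradicts \eqref{eq:needed} for large $R$. If $\delta=1$, it does so for every $R\ge2$, because $1+Rp<(1+p)^R$.

For noisy SGD, fix $R\ge2$ and take $K=B_j=n_j=C=\gamma=1$, the loss $-wx$, and the record $0$ for Client 2. Each upload is the helper model plus the client's bit plus $\N(0,4\sigma^2)$ noise. As $\sigma\to0$, the run converges to the one above with $\delta=1$, in which the models take finitely many values. Choose $\epsilon>0$ smaller than all the positive ones, and reject if Client 2 receives a model above $\epsilon$. Then $\alpha+\beta\to(1+Rp)(1-p)^R$, so \eqref{eq:needed} fails for small $\sigma$. \qed

\end{document}
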